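\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the PCD Ratio on a Circle\\ for Five, or Any Odd Number of, Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the Proportional Circle Distance (PCD) mechanism for strategyproof facility location on a circle. Farjoun showed, by a long case analysis, that its approximation ratio for the social cost of five agents is $7-4\sqrt2$. We give a short proof, which groups all agents but one into pairs and completes one square. The same proof gives the exact ratio $1+k/(\sqrt k+1)^2$ for every odd number $n=2k+1\ge3$ of agents, as Farjoun hypothesized.
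\end{abstract}

\section{Introduction}

\subsection{Setting}
A facility is to be built on a circle, and each of $n$ agents wants it near her own location. The agents report their locations to a mechanism, which chooses the site, possibly at random. The mechanism is \emph{strategyproof} if no agent can reduce her expected distance to the facility by lying. Its quality is measured by its \emph{approximation ratio}: the worst-case ratio between the expected sum of the agents' distances and the smallest possible sum.

\subsection{Current Knowledge}
On a line, the median report is an optimal site, and choosing it is strategyproof \citep{black48,moulin80}. On a circle, deterministic strategyproof mechanisms that are onto are dictatorships \citep{schummer02}, so good ratios require randomization. A uniformly random dictator (RD) has ratio $2-2/n$ \citep{alon09}.

\citet{meir19} introduced PCD, proved it strategyproof for odd $n$, and found its ratio for three agents to be $5/4$. He also gave instances on which its ratio tends to $2$ as $n$ grows. \citet{rogowski25} proved that an equal mixture of RD and PCD has ratio at most $7/4$ for odd $n$. In later work on computer search and verification of mechanisms, \citet{rogowski26} report a strategyproof $3/2$-approximation for all $n\ge3$ due to Chan, Lin and Wang. We know that result only through their account.

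The closest work is by \citet{farjoun25}, who proved that the ratio of PCD for five agents is $7-4\sqrt2$ and hypothesized a formula for general odd $n$. That proof, the only one we are aware of, first characterizes the optimal location. It then treats instances with coinciding agents, with a long arc, and with a large optimal cost. What remains is handled by finding the critical points of three rational functions of four variables, each in the interior of its domain and on five boundary faces.

\subsection{Contribution and Method}
We give a self-contained proof of the five-agent theorem that needs no calculus, no partition of the instances into regions, and no characterization of the optimum. The argument is the same for all odd $n\ge3$, so it also proves the hypothesized formula (Table~\ref{tab:results}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
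\hline
\textbf{Agents} & \textbf{Ratio of PCD} & \textbf{Earlier status}\\ \hline
$n=3$ & $5/4$ & proved by \citet{meir19}\\ \hline
$n=5$ & $7-4\sqrt2$ & proved by \citet{farjoun25}\\ \hline
$n=2k+1\ge7$ & $1+k/(\sqrt k+1)^2$ & hypothesized by \citet{farjoun25}\\ \hline
\end{tabular}
\caption{All three rows follow from Theorem~\ref{thm:main}.}
\label{tab:results}
\end{table}

The method is to add up the cost by agents rather than by facility sites. Five suitably numbered agents are split into the pairs $\{1,3\}$ and $\{2,4\}$ and the unpaired agent $5$. A pair spanning an arc of length $t$ pays at most $t$ unless the facility falls outside that arc, and under PCD this has probability at most $t$. The unpaired agent is handled by observing that, once the circle is cut open, the mean of the PCD lottery is the median report.

Several ingredients are borrowed. Cutting the circle opposite an optimal point is due to \citet{rogowski25}. They measure all distances along the resulting segment, whereas we also let a pair travel across the cut. Our pairing is a shifted version of the one in the textbook proof that the median is optimal on a line. The worst instances belong to the family in \citet[Proposition~4 of the arXiv version]{meir19}, with the spacing found by \citet{farjoun25}.

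\section{Preliminaries}\label{sec:prelim}
The circle has circumference $1$, and $d(x,y)$ is the length of the shorter arc between $x$ and $y$. An instance $\x=(x_1,\dots,x_n)$ lists the locations of $n=2k+1\ge3$ agents in clockwise order, with ties ordered arbitrarily. Indices are read modulo $n$. For five agents, take $k=2$ throughout.

The arc \emph{facing} agent $i$ is the arc between the consecutive agents $i+k$ and $i+k+1\equiv i-k$. Its length is denoted $P_i$, so $\sum_iP_i=1$. PCD selects agent $i$ with probability $P_i$ and puts the facility at $x_i$. Writing $z$ for this random location, we set
\[
c_i=\E\,d(x_i,z),\qquad \SC(\x)=\sum_{i=1}^n c_i,\qquad \OPT(\x)=\min_a\sum_{i=1}^n d(x_i,a).
\]
The approximation ratio of PCD is the supremum of $\SC(\x)/\OPT(\x)$ over instances with $\OPT(\x)>0$. (If $\OPT(\x)=0$, all agents coincide and $\SC(\x)=0$.) Rotating or reflecting an instance changes neither $\SC$ nor $\OPT$.

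\section{Results}

\begin{theorem}\label{thm:main}
For $n=2k+1\ge3$ agents on a circle, the approximation ratio of PCD is
\[
\alpha_k:=1+\frac{k}{(\sqrt k+1)^2}.
\]
In particular, for five agents it is $\alpha_2=1+2(\sqrt2-1)^2=7-4\sqrt2$.
\end{theorem}

Subsection~\ref{sub:worst} gives an instance attaining this value. Subsections~\ref{sub:opt} and~\ref{sub:sc} bound $\OPT$ from below and $\SC$ from above, and Subsection~\ref{sub:main} combines the bounds.

\subsection{The Worst Instance}\label{sub:worst}

\begin{lemma}\label{lem:worst}
Some instance satisfies $\SC(\x)\ge\alpha_k\OPT(\x)>0$.
\end{lemma}

\begin{proof}
Let $t=\frac1{2(\sqrt k+1)}$ and $s=\sqrt k\,t$, so that $s+t=\frac12$. Put $k$ agents at $-t$, another $k$ at $0$, and one at $s$. PCD chooses these three points with probabilities $s$, $\frac12$ and $t$, respectively. The sums of distances from them are $C+t$, $C$ and $C+(2k-1)s$, where $C=kt+s=\sqrt k/2$. Hence $\SC(\x)=C+2kst=\alpha_kC$, while $0<\OPT(\x)\le C$.
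\end{proof}

\subsection{Bounding the Optimum}\label{sub:opt}
Now fix any instance. Place the origin at an optimal point, cut the circle at its antipode, and number the agents so that
\[
-\tfrac12\le x_1\le\dots\le x_n\le\tfrac12 .
\]
From here on, locations are real numbers, and $d(x,y)\le|x-y|$. Let $m=x_{k+1}$ be the median. After a reflection if necessary, $x_n-m\ge m-x_1$. Define
\[
s=x_n-m,\qquad t_j=x_{j+k}-x_j\quad(1\le j\le k).
\]
Every agent is then within distance $s$ of $m$. Moreover,
\begin{equation}\label{eq:opt}
\OPT(\x)=\sum_{i=1}^n|x_i|\ \ge\ (x_{k+2}+\dots+x_n)-(x_1+\dots+x_k)\ =\ s+\sum_{j=1}^k t_j .
\end{equation}

\subsection{Bounding the Social Cost}\label{sub:sc}
Pair agent $j$ with agent $j+k$ for $1\le j\le k$. Only agent $n$ is left unpaired.

\begin{lemma}\label{lem:lone}
The unpaired agent has cost $c_n\le s$.
\end{lemma}

\begin{proof}
We have $P_i=x_{i-k}-x_{i+k}$ for $i\ne k+1$. The arc facing agent $k+1$ crosses the cut, so its length has an extra term: $P_{k+1}=1+x_1-x_n$. Therefore
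\[
\E z=\sum_{i=1}^nP_ix_i=m+\sum_{i=1}^nx_ix_{i-k}-\sum_{i=1}^nx_ix_{i+k}=m,
\]
since a cyclic shift of the index turns one of the last two sums into the other. As $z\le x_n$ always, $c_n\le\E(x_n-z)=s$.
\end{proof}

\begin{lemma}\label{lem:pair}
For $1\le j\le k$,
\[
c_j+c_{j+k}\le t_j+\frac{kt_j+s}{(\sqrt k+1)^2}.
\]
\end{lemma}

\begin{proof}
Write $t=t_j$ and $D=d(x_j,z)+d(x_{j+k},z)$. Call agents $j,\dots,j+k$ \emph{inner}, and the other $k$ agents, $j-k,\dots,j-1$, \emph{outer}. The arcs facing the outer agents are $[x_j,x_{j+1}],\dots,[x_{j+k-1},x_{j+k}]$. Their lengths add up to $t$, so PCD selects an outer agent with probability $t$.

If an inner agent is selected, then $x_j\le z\le x_{j+k}$, so $D\le t$. If an outer agent is selected, there are two bounds:
\begin{itemize}
\item $D\le t+2s$, by travelling through $m$, because $x_j\le m\le x_{j+k}$ and $|z-m|\le s$;
\item $D\le1-t$, because $z$ lies on the complementary arc from $x_{j+k}$ to $x_j$, of length $1-t$.
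\end{itemize}
Together they say $D\le t+2u$, where $u=\min\{s,\frac12-t\}$. Hence
\[
c_j+c_{j+k}=\E D\le(1-t)\,t+t\,(t+2u)=t+2tu .
\]
It remains to show that $(\sqrt k+1)^2\,tu\le\frac12(kt+s)$. This is clear if $u<0$. Otherwise, since $t+u\le\frac12$ and $u\le s$,
\[
(\sqrt k+1)^2\,tu=(t+u)(kt+u)-(\sqrt k\,t-u)^2\le\tfrac12(kt+s).\qedhere
\]
\end{proof}

\subsection{Main Result}\label{sub:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:lone} and~\ref{lem:pair} and then \eqref{eq:opt}, every instance satisfies
\[
\SC(\x)\le s+\sum_{j=1}^k\Bigl(t_j+\frac{kt_j+s}{(\sqrt k+1)^2}\Bigr)
=\alpha_k\Bigl(s+\sum_{j=1}^kt_j\Bigr)\le\alpha_k\OPT(\x).
\]
Lemma~\ref{lem:worst} shows that this bound is attained.
\end{proof}

\subsection{Beyond Five Agents}
For $k\ge2$, rationalizing the denominator gives
\[
\alpha_k=1+\frac{k(\sqrt k-1)^2}{(k-1)^2}=\frac{2k^2-2k^{3/2}-k+1}{(k-1)^2}.
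\]
This is the expression that \citet[Section~3.6]{farjoun25} proposed on numerical evidence. It equals about $1.402$, $1.444$ and $1.477$ for $n=7$, $9$ and $11$, and it increases to $2$ as $n\to\infty$.

\section{Discussion}
The exact ratio of PCD comes from an estimate for a single pair of agents. That estimate also explains the shape of the worst instance. For $t>0$, the last inequality in the proof of Lemma~\ref{lem:pair} is an equality precisely when $s+t=\frac12$ and $s=\sqrt k\,t$, and these are the two conditions that define the instance of Lemma~\ref{lem:worst}.

By Theorem~\ref{thm:main}, PCD on its own has ratio below $3/2$ for odd $n\le11$, and above $3/2$ for odd $n\ge13$. Our argument concerns this one mechanism, and it does not determine the best ratio that a strategyproof mechanism can achieve for five agents.

\end{document}
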